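# Exact Tail Exponents for Kalman Filtering with Randomly Drawn Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the upper tail of the steady-state Kalman filter error covariance $P$ when a fixed number $\gamma$ of sensors is drawn once and then kept. The state matrix is any real matrix with an eigenvalue of modulus at least one, the process noise is positive definite, and $\gamma$ is large enough for detectability. The sensor vectors are i.i.d. with a bounded, sufficiently decaying density that is bounded below near the origin, such as a Gaussian. We prove that $\mathbb P[\|P\|>\tau]$ has exact order $\tau^{-\alpha}$ or $\tau^{-\alpha}\log\tau$. Both $\alpha$ and the presence of the logarithm are read off from $\gamma$ and the Jordan form. The constant factors depend on the system, the density and $\gamma$, and are not made explicit. We deduce a semi-definite bound on $P$ with optimal dependence on the confidence level in each unstable mode, and the exact number of sensors for which $\mathbb E[P]$ is finite. For systems detectable from one sensor, we also show that uniform sampling with replacement can need more sensors than sampling without replacement, even as the pool grows without bound.

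**Keywords:** Kalman filtering, Sensor selection, Heavy tails, Random matrix theory

## I. Introduction

When the sensors of a Kalman filter are chosen at random, its steady-state error covariance is a random matrix. Calle and Bopardikar [1], [2] bound this matrix in the semi-definite sense by applying concentration inequalities (CIs) to the information matrix of the selection. For state dimension $d$ and failure probability $\delta$, the upper bound in [1] needs more than $4(\rho-1)\log(d/\delta)$ sensors. Here $\rho$ is a coherence parameter, which is at least $d$ when the candidate sensors span the state space. With a fixed number of sensors and $d\ge2$, that bound is therefore unavailable for small $\delta$.

Yet a few generic sensors, often just one, already give a finite covariance. The numerical study in [1] generates a random pool, checks that each candidate alone makes the system detectable, and plots the mean and standard deviation of the largest eigenvalue of the covariance. This suggests a question: *for a fixed number of random sensors, how heavy is the tail of the covariance, and how many sensors make its moments finite?* We answer it for every state matrix, under a regularity assumption on the sensor density.

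Critical values and power-law tails are known when measurements are lost or redrawn at every time step [3]–[6]. In those models, large errors come from long runs of uninformative measurements. Here nothing changes over time, and large errors come from a draw that is nearly undetectable.

The static counterpart is the smallest singular value of a rectangular Gaussian matrix, whose small-ball exponent is classical [7]. It gives the exponent for a semisimple eigenvalue, but does not cover Jordan blocks, such as those of integrator chains. Chen et al. [8] give an explicit lower bound on the smallest singular value of square Gaussian block Krylov matrices. Their result concerns symmetric matrices with distinct eigenvalues, and its dependence on $\delta$ is not optimized.

The closest work in method comes from algebra. Rossmann [9] counts the $p$-adic lattices invariant under a nilpotent matrix, using the integrals over triangular matrices introduced in [10]. Our Theorem 1 is modeled on that count, with ellipsoids in place of lattices, and the same exponents appear.

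*Contributions:* First, we prove a small-ball inequality for the Cholesky pivots of a random observability Gramian. Second, under Assumption 1 below, we find the tail of the Kalman covariance up to constant factors. This yields a semi-definite CI for every number of sensors that permits detectability, and shows that at most two further sensors make the mean finite. Third, for systems detectable from one sensor, we find the exact thresholds at which moments over a growing random pool converge, under uniform sampling with and without replacement.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $X^*$ for the conjugate transpose, $\preceq$ for the semi-definite order, and $[n]=\{1,\dots,n\}$. The relation $a\lesssim b$ means $a\le Kb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The constant $K$ may change from line to line. It may depend on the system, the number of sensors, the sensor density and the order of a moment, but on no other quantity.

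### B. Statistical Properties

A sensor is a vector $c\in\mathbb R^d$, scaled so that its measurement noise has unit variance. The pool consists of $\eta$ independent sensors with a common density $\varphi$.

**Assumption 1.** (a) $\varphi(c)\le K(1+|c|)^{-d-1}$ for all $c$. (b) $\varphi$ is bounded below by a positive constant near the origin.

Every nondegenerate Gaussian qualifies, as does the uniform law on $[-1,1]^d$. Our upper bounds use only (a), so they also cover the uniform law on $[0,1]^d$ used in [1].

### C. Sampling Policy

A selection $\mathcal S\in[\eta]^\gamma$ is drawn uniformly and independently of the pool, with or without replacement. The selected sensors are the rows of $C_{\mathcal S}\in\mathbb R^{\gamma\times d}$. Without replacement, these rows are i.i.d. with density $\varphi$ for every $\eta\ge\gamma$. Probabilities are taken over both the pool and the selection.

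### D. Dynamical System Model

The system is
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$
with independent white Gaussian noises of covariances $Q\succ0$ and $I_\gamma$. Let $\Lambda$ be the set of eigenvalues of $A$ with $|\lambda|\ge1$, which we call unstable. We assume $\Lambda\ne\emptyset$, since otherwise the covariance is bounded uniformly in $C$. For $\lambda\in\Lambda$ we use the following data.

- $E_\lambda$ is the spectral projector.
- $k=k_1\ge\dots\ge k_m$ are the sizes of the Jordan blocks, so $m$ is the geometric multiplicity.
- $n_i=\dim\ker(A-\lambda I)^i=\sum_b\min(k_b,i)$, and $n=n_k$.
- $(\mathbb F,\beta)=(\mathbb R,1)$ if $\lambda$ is real, and $(\mathbb C,2)$ otherwise.
- $u=1$ if $|\lambda|=1$, and $u=0$ otherwise.

We attach a subscript $\lambda$ when several eigenvalues are in play.

### E. Kalman Filtering

If $(A,C)$ is detectable, the recursion
$$P\mapsto\big((APA^*+Q)^{-1}+C^*C\big)^{-1}\tag{1}$$
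converges from every positive semi-definite starting point to a unique $P(C)\succ0$ [11]. We write $P_{\mathcal S}=P(C_{\mathcal S})$, and $P_\gamma$ for the covariance obtained from $\gamma$ i.i.d. sensors.

Detectability means that $C$ is injective on $\ker(A-\lambda I)$ for each $\lambda\in\Lambda$. For i.i.d. sensors this holds almost surely if $\gamma\ge\max_\lambda m_\lambda$, and never otherwise.

### F. Problem Statement

For fixed $\gamma\ge\max_\lambda m_\lambda$, we seek the order of $\mathbb P[\|P_\gamma\|>\tau]$ as $\tau\to\infty$. We also ask how replacement affects the moments of $\|P_{\mathcal S}\|$ when the pool is large.

## III. Main Results

The three theorems are proved in the Appendix.

### A. A Small-Ball Inequality for Random Gramians

Let $N\in\mathbb F^{n\times n}$ be the nilpotent Jordan matrix with block sizes $k_1\ge\dots\ge k_m$. The standard basis consists of chains $e_{b,1},\dots,e_{b,k_b}$, with $Ne_{b,l}=e_{b,l-1}$ and $Ne_{b,1}=0$. We call $l$ the *level* of $e_{b,l}$.

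Number the basis by increasing level and, within a level, by decreasing $b$. Let $\ell(j)$ be the level of index $j$, and let $j^+$ be the index of the next vector in the same chain, if there is one. Then $j^+>j$, and $j\mapsto j^+$ is increasing on its domain. The first chain has indices $n_1,\dots,n_k$.

Suppose that $H\in\mathbb F^{\gamma\times n}$ has linearly independent first $m$ columns. Its Gramian is then positive definite and has a Cholesky factorization
$$W=\sum_{i=0}^{k-1}(HN^i)^*(HN^i)=T^*T,$$
where $T$ is upper triangular with positive diagonal $a_1,\dots,a_n$. Define
$$\epsilon_j=a_j/a_{j^+},\qquad g_j=\beta\,(\gamma\ell(j)-j+1),\tag{2}$$
with $a_{j^+}=1$ if $j$ ends its chain. If $\gamma\ge m$, then $g_j>0$, because $j\le m\ell(j)$.

**Theorem 1.** *Let $\gamma\ge m$, and let $H\in\mathbb F^{\gamma\times n}$ have a bounded density with bounded support. Then $\epsilon_j\lesssim1$ almost surely, and for all $s_1,\dots,s_n>0$,*
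$$\mathbb P\big[\,s_j/2<\epsilon_j\le s_j\text{ for all }j\,\big]\lesssim\prod_{j=1}^n s_j^{g_j}.$$

For $N=0$, these are the exponents in the Bartlett decomposition of a Wishart matrix. For general $N$, they match the factors in [9, Thm. 4.1].

### B. Sensor Selection for State Estimation

For $\lambda\in\Lambda$, define
$$\alpha_\lambda=\beta\min_{i\in[k]}\frac{\gamma i-n_i+1}{2i-u}.\tag{3}$$
Set $\nu_\lambda=0$ if the minimum is attained at exactly one $i$, and $\nu_\lambda=1$ otherwise. Let $\alpha=\alpha(\gamma)=\min_\lambda\alpha_\lambda$ and $\nu=\max\{\nu_\lambda:\alpha_\lambda=\alpha\}$.

**Theorem 2.** *Let Assumption 1 hold and $\gamma\ge\max_\lambda m_\lambda$. For all $\tau\ge2$ and $\lambda\in\Lambda$,*
$$\mathbb P\big[\|E_\lambda P_\gamma E_\lambda^*\|>\tau\big]\asymp\tau^{-\alpha_\lambda}(\log\tau)^{\nu_\lambda},\qquad \mathbb P\big[\|P_\gamma\|>\tau\big]\asymp\tau^{-\alpha}(\log\tau)^{\nu}.$$
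*The upper bounds need only Assumption 1(a).*

At most one logarithm appears, however many indices or eigenvalues tie.

For $|\lambda|>1$, the formula simplifies. We have $n_i=mi$ for $i\le k_m$ and $n_i\le(m-1)i+k_m$ for all $i$, so
$$\alpha_\lambda=\frac\beta2\Big(\gamma-m+\frac1{k_m}\Big).$$
Thus the *smallest* Jordan block sets the exponent. The logarithm appears exactly when $m\ge2$ and $k_{m-1}>k_m=1$. On the unit circle, the minimizing index can change with $\gamma$, as Section IV illustrates.

Next, we turn Theorem 2 into a semi-definite CI. Put
$$\tau_\lambda(\delta)=\big(\delta^{-1}\log^{\nu_\lambda}(1/\delta)\big)^{1/\alpha_\lambda}.$$

**Corollary 1.** *Under the hypotheses of Theorem 2, there are $K,\delta_0>0$ such that for all $\delta\in(0,\delta_0]$,*
$$\mathbb P\Big[P_\gamma\preceq K\Big(I+\sum_{\lambda\in\Lambda}\tau_\lambda(\delta)E_\lambda E_\lambda^*\Big)\Big]\ge1-\delta.$$
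*Conversely, every deterministic $U$ with $\mathbb P[P_\gamma\preceq U]\ge1-\delta$ satisfies $\|E_\lambda UE_\lambda^*\|\ge\tau_\lambda(\delta)/K$ for all $\lambda\in\Lambda$.*

*Proof.* For large $K$, Theorem 2 gives $\|E_\lambda P_\gamma E_\lambda^*\|\le K\tau_\lambda(\delta)$ outside an event of probability $\delta/|\Lambda|$. Take a union bound and apply (7) from the Appendix. For the converse, apply the lower bound of Theorem 2 to $\mathbb P[\|E_\lambda P_\gamma E_\lambda^*\|>\|E_\lambda UE_\lambda^*\|]\le\delta$. ∎

Let $\chi_\lambda=1$ if $|\lambda|=1$ and $\lambda$ has a Jordan block of size one, and let $\chi_\lambda=0$ otherwise.

**Corollary 2.** *Under the hypotheses of Theorem 2, for $q>0$, we have $\mathbb E\|P_\gamma\|^q<\infty$ if and only if $q<\alpha$. In particular, $\mathbb E[P_\gamma]$ is finite if and only if*
$$\gamma\ge\max_{\lambda\in\Lambda}\,(m_\lambda+3-\beta_\lambda-\chi_\lambda).$$

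*Proof.* The first claim follows by integrating the tail. For the second, put $\Delta_i=mi-n_i$. This vanishes for $i\le k_m$ and is at least $i-k_m$ otherwise. Then $\alpha_\lambda>1$ means that
$$\beta\big((\gamma-m)i+1+\Delta_i\big)>2i-u\quad\text{for all }i\in[k].$$
This holds if $\gamma-m\ge3-\beta$, and it fails at $i=1$ if $\gamma-m<2-\beta$. If $\gamma-m=2-\beta$, it reads $\beta(1+\Delta_i-i)>-u$. That holds for all $i\in[k]$ exactly when $u=1$ and $k_m=1$. ∎

### C. Sampling with Replacement

Suppose now that $m_\lambda=1$ for all $\lambda\in\Lambda$, so that every selection is almost surely detectable, as assumed in [1]. Let $k_\lambda$ be the size of the single Jordan block of $\lambda$. The minimum in (3) is then attained only at $i=k_\lambda$, and
$$\alpha(\gamma)=\min_{\lambda\in\Lambda}\beta_\lambda\frac{(\gamma-1)k_\lambda+1}{2k_\lambda-u_\lambda}\ \ge\ \gamma\,\alpha(1).\tag{4}$$

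Fix $q>0$. Let $M_\eta$ be the average of $\|P_{\mathcal S}\|^q$ over all $\mathcal S\in[\eta]^\gamma$, and let $M'_\eta$ be its average over selections without repetition. These are the moments that one measures by sampling repeatedly from a single pool.

**Theorem 3.** *Let Assumption 1 hold, let $m_\lambda=1$ for all $\lambda\in\Lambda$, and fix $\gamma\ge1$. As $\eta\to\infty$:*

1. *$M'_\eta$ converges in probability to a finite constant if and only if $q<\alpha(\gamma)$.*
2. *$M_\eta$ converges in probability to a finite constant if and only if $q<\gamma\,\alpha(1)$. If $q>\gamma\,\alpha(1)$, then $M_\eta\to\infty$ in probability.*

*In both cases the finite limit is $\mathbb E\|P_\gamma\|^q$.*

The probability of a repetition tends to zero as the pool grows. Nevertheless, drawing the worst candidate $\gamma$ times can be costly enough to make the moment diverge.

## IV. Numerics

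The following values are evaluated from the formulas above, without simulation. The last two columns give the least $\gamma$ for which $\mathbb E[P_\gamma]$ is finite, and the least $\gamma$ for which the pool mean under replacement converges.

| Unstable part of $A$ | $\alpha(\gamma)$ | Without replacement | With replacement |
|---|---|---|---|
| Simple real eigenvalue off the circle | $\gamma/2$ | 3 | 3 |
| Simple complex pair off the circle | $\gamma$ | 2 | 2 |
| Random walk | $\gamma$ | 2 | 2 |
| Undamped oscillator | $2\gamma$ | 1 | 1 |
| Triple integrator | $(3\gamma-2)/5$ | 3 | 6 |
| Three double integrators | $(2\gamma-5)/3$ | 5 | not covered |

For one double integrator together with three random walks, the block sizes at $\lambda=1$ are $(2,1,1,1)$. Hence $\alpha=\min\{\gamma-3,(2\gamma-4)/3\}$. With four, five and six sensors, the tail has order $\tau^{-1}$, $\tau^{-2}\log\tau$ and $\tau^{-8/3}$, respectively.

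## V. Conclusion

Under Assumption 1, the Jordan form of the state matrix and the number of sensors determine the order of the tail of the Kalman covariance. The resulting CI holds down to the detectability threshold and for arbitrarily small failure probabilities. Its constants are not explicit, so the bounds of [1], [2] remain the ones to use for numerical certificates with many sensors. Finding the dependence of our constants on the dimension and the eigenvalue gaps is left open.

## Appendix

We first prove Theorem 1. We then establish five lemmas and use them to prove Theorems 2 and 3.

### Proof of Theorem 1

Since $N^k=0$, we have $W=H^*H+N^*WN$. Together with the boundedness of $H$, this gives
$$\|T\|\lesssim1,\qquad\|HT^{-1}\|\le1,\qquad\|TNT^{-1}\|\le1.\tag{5}$$

Let $\mathcal G$ be the group of upper triangular matrices over $\mathbb F$ with positive diagonal. For $R\in\mathcal G$, define $\epsilon_j(R)$ from the diagonal of $R$ as in (2). Because $p\mapsto p^+$ is increasing, whenever $l\ge j$ and $l^+$ exists,
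$$(RNR^{-1})_{j,l^+}=\frac{R_{jl}}{R_{l^+l^+}}+\sum_{\substack{j\le p<l\\ p^+\text{ exists}}}R_{jp}(R^{-1})_{p^+,l^+}.\tag{6}$$
Taking $R=T$ and $l=j$ shows that $\epsilon_j\le1$ if $j^+$ exists. Otherwise $\epsilon_j=a_j\lesssim1$.

Equip $\mathcal G$ with the measure
$$d\mathsf m(R)=\prod_l\frac{dR_{ll}}{R_{ll}}\prod_{j<l}\frac{dR_{jl}}{R_{ll}^{\beta}}.$$
It is right invariant, since $R\mapsto RT$ has Jacobian $\prod_lT_{ll}^{1+\beta(l-1)}$. The set $\mathcal B=\{R\in\mathcal G:\|R\|,\|R^{-1}\|\le2\}$ has positive measure.

Let $\Omega$ be the event in the theorem. On $\Omega$, by (5), every $R\in\mathcal BT$ satisfies $\|HR^{-1}\|\le2$ and lies in the deterministic set
$$\mathcal D=\{R\in\mathcal G:\ \|R\|\le K,\ \|RNR^{-1}\|\le4,\ s_j/8\le\epsilon_j(R)\le4s_j\ \text{for all }j\}.$$
Since $\mathsf m(\mathcal BT)=\mathsf m(\mathcal B)$, Tonelli's theorem gives
$$\mathsf m(\mathcal B)\,\mathbb P[\Omega]\le\int_{\mathcal D}\mathbb P\big[\|HR^{-1}\|\le2\big]\,d\mathsf m(R).$$
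The density of $H$ is bounded, so the integrand is at most $K(\det R)^{\beta\gamma}$. Each diagonal entry is a product along its chain, $R_{jj}=\epsilon_j(R)\epsilon_{j^+}(R)\cdots$. Hence $\det R=\prod_j\epsilon_j(R)^{\ell(j)}$, and
$$\mathbb P[\Omega]\lesssim\mathsf m(\mathcal D)\prod_js_j^{\beta\gamma\ell(j)}.$$

To bound $\mathsf m(\mathcal D)$, fix the diagonal and let $j<l$. If $l^+$ exists, (6) confines $R_{jl}$ to a ball in $\mathbb F$ of radius $4R_{l^+l^+}$. The center depends only on the entries to its left in row $j$ and on the rows below row $j$. If $l^+$ does not exist, we use $|R_{jl}|\le K$.

Integrate the rows from top to bottom, each from right to left. Each of the $l-1$ off-diagonal entries in column $l$ contributes at most $K\epsilon_l(R)^{-\beta}\lesssim s_l^{-\beta}$. On $\mathcal D$, each diagonal entry is determined up to a bounded factor, so the remaining integral is bounded. Thus $\mathsf m(\mathcal D)\lesssim\prod_ls_l^{-\beta(l-1)}$, which proves the theorem. ∎

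### Reduction to one eigenvalue

We begin with the classical least-squares description of the filter, which also holds for complex data. For a square-summable complex sequence $x=(x_t)_{t\le0}$, put
$$\mathcal E(x)=\sum_{t\le0}\big(|Q^{-1/2}(x_t-Ax_{t-1})|^2+|Cx_t|^2\big).$$

**Lemma 1.** *If $(A,C)$ is detectable, then $\xi^*P(C)^{-1}\xi=\inf\{\mathcal E(x):x_0=\xi\}$. Consequently:*

1. *$\|LP(C)L^*\|=\sup_{x\ne0}|Lx_0|^2/\mathcal E(x)$ for every matrix $L$.*
2. *If $C^*C\preceq s\,C'^*C'$ with $s\ge1$, then $P(C')\preceq sP(C)$.*

*Proof.* For $X\succ0$, the minimum over $y$ of $y^*X^{-1}y+|Q^{-1/2}(\xi-Ay)|^2$ is $\xi^*(AXA^*+Q)^{-1}\xi$. By induction, the minimum of $\mathcal E$ over sequences supported on the last $j$ times, with $x_0=\xi$, is $\xi^*X_j^{-1}\xi$. Here $X_j$ is the $j$th iterate of (1) from zero. Let $j\to\infty$ and use the continuity of $\mathcal E$ on $\ell^2$. Both consequences follow directly from the formula. ∎

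For $\lambda\in\Lambda$, put $F=\lambda I+N$, and choose a Jordan basis $V\in\mathbb F^{d\times n}$ with $AV=VF$. Write $E_\lambda=VL$, so that $LV=I$ and $LA=FL$. Let $\Pi(H)$ and $\mathcal E_\lambda$ be the steady-state covariance and the cost when $(A,Q,C)$ is replaced by $(F,I,H)$.

**Lemma 2.** *Let $(A,C)$ be detectable, $P=P(C)$ and $H=CV$. Then $\|\Pi(H)\|\lesssim\|E_\lambda PE_\lambda^*\|$. If the rows of $C$ have norm at most one, then also $\|E_\lambda PE_\lambda^*\|\lesssim1+\|\Pi(H)\|$. For every detectable pair,*
$$P\preceq K\Big(I+\sum_{\lambda\in\Lambda}\|E_\lambda PE_\lambda^*\|\,E_\lambda E_\lambda^*\Big).\tag{7}$$

*Proof.* For a sequence $z$ in $\mathbb C^n$, we have $\mathcal E(Vz)\lesssim\mathcal E_\lambda(z)$ and $|E_\lambda Vz_0|\asymp|z_0|$. Lemma 1 gives the first claim.

For the second claim, take a sequence $x$, and set $w_t=x_t-Ax_{t-1}$ and $z_t=Lx_{t-d}$. Then $z_t-Fz_{t-1}=Lw_{t-d}$ and $Hz_t=CE_\lambda x_{t-d}$. The projector $E_\lambda$ is a polynomial in $A$ of degree less than $d$, and for $j\le d$,
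$$A^jx_{t-d}=x_{t-d+j}-\sum_{l=1}^jA^{j-l}w_{t-d+l}.$$
Since $C$ is bounded, it follows that $\mathcal E_\lambda(z)\lesssim\mathcal E(x)$. The same identity with $t=0$ and $j=d$ gives
$$|E_\lambda x_0|^2\lesssim|z_0|^2+\mathcal E(x)\lesssim(1+\|\Pi(H)\|)\,\mathcal E(x).$$

Finally, let $E_s=I-\sum_{\lambda\in\Lambda} E_\lambda$. We have $E_sx_0=\sum_{l\ge0}A^lE_sw_{-l}$, and $A^lE_s$ decays geometrically. Hence $\|E_sPE_s^*\|\lesssim1$. The Cauchy–Schwarz inequality gives
$$P\preceq(|\Lambda|+1)\Big(E_sPE_s^*+\sum_\lambda E_\lambda PE_\lambda^*\Big),$$
and (7) follows because $E_\lambda^2=E_\lambda$. ∎

### The upper bound for one eigenvalue

Let $\sigma_1\le\dots\le\sigma_n$ be the singular values of $T$. Put
$$h_j=2\ell(j)-u,\qquad\mathcal C=\{n_1,\dots,n_k\},\qquad\omega=\prod_{j\notin\mathcal C}\epsilon_j.$$
The next lemma is deterministic. Its second part is what limits the tail to a single logarithm.

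**Lemma 3.** *Let $H$ range over a bounded set, with its first $m$ columns linearly independent. Then:*

(a) $\|\Pi(H)\|\lesssim(\sigma_2\cdots\sigma_n)\prod_j\epsilon_j^{-h_j}$.

(b) *If $1\le i$ and $i+2\le i'\le k$, then* $\sigma_2\lesssim(\epsilon_{n_i}+\epsilon_{n_{i'}})/\omega$.

*Proof of (a).* Let $H_0$ consist of the first $m$ columns of $H$. The leading $m\times m$ block of $W$ is $H_0^*H_0$. Therefore
$$\det T=\prod_j\epsilon_j^{\ell(j)},\qquad \varepsilon:=\prod_j\epsilon_j=a_1\cdots a_m=\det(H_0^*H_0)^{1/2}.$$
Writing $\Pi=\Pi(H)$, the claim is equivalent to
$$\|\Pi\|\,\sigma_1\det T\lesssim\varepsilon^u.\tag{8}$$

Set $J=\Pi^{-1}$, $\Sigma=F\Pi F^*+I$ and $B=(J+F^*F)^{-1}F^*$. The Riccati equation reads $J=\Sigma^{-1}+H^*H$, so $\|J\|\lesssim1$. Completing the square gives, for all $x$ and $y$,
$$y^*Jy+|x-Fy|^2+|Hx|^2=x^*Jx+(y-Bx)^*(J+F^*F)(y-Bx).\tag{9}$$
The matrix inversion lemma gives $I-FB=\Sigma^{-1}$. Taking $y=Bx$ in (9), we obtain $J-B^*JB=\Sigma^{-2}+H^*H$. Hence
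$$D:=J-(B^k)^*JB^k=\sum_{i=0}^{k-1}(B^i)^*(\Sigma^{-2}+H^*H)B^i\succeq\Sigma^{-2}.$$

Since $F^{-1}-B=F^{-1}\Sigma^{-1}$, telescoping yields
$$F^{-i}=B^i+\sum_{l=0}^{i-1}F^{l-i}\Sigma^{-1}B^l.$$
Thus $|HF^{-i}x|^2\lesssim x^*Dx$ for $0\le i<k$. Every power of $N$ is a linear combination of these matrices $F^{-i}$, so
$$W\preceq KD\preceq KJ.\tag{10}$$
If $u=0$, then (10) gives $\|\Pi\|\sigma_1^2\lesssim1$. This implies (8), because $\det T\lesssim\sigma_1$.

Now let $u=1$. The matrix $G=J^{1/2}B^kJ^{-1/2}$ is a strict contraction, and $D=J^{1/2}(I-G^*G)J^{1/2}$. Let $b_1,\dots,b_n$ be the eigenvalues of $B$. Hadamard's inequality in a Schur basis of $G$ gives
$$\det\Pi\,\det D=\det(I-G^*G)\le\prod_l(1-|b_l|^{2k})\lesssim|\det(I-\lambda B)|,$$
where the last step uses $1-|b_l|\le|1-\lambda b_l|$. Taking $x=\lambda y$ in (9) gives the return-difference identity
$$N^*N+H^*H=(I-\lambda B)^*(J+F^*F)(I-\lambda B).$$
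Here $\det(J+F^*F)\ge|\det F|^2=1$. The left side is bounded and has leading block $H_0^*H_0$. By Fischer's inequality, its determinant is at most $K\varepsilon^2$. Therefore
$$\det\Pi\,\det D\lesssim\varepsilon.\tag{11}$$

We bound $\det D$ from below in two ways. First, (10) gives $\det D\gtrsim(\det T)^2$.

Second, let $\pi_1\ge\dots\ge\pi_n\gtrsim1$ be the eigenvalues of $\Pi$. The $l$th largest eigenvalue of $\Sigma$ is at most $1+\|F\|^2\pi_l\lesssim\pi_l$. Since $D\succeq\Sigma^{-2}$, the $l$th smallest eigenvalue of $D$ is at least $\pi_l^{-2}/K$. Using this for $l\ge2$, and (10) for $l=1$, we get $\det D\gtrsim\sigma_1^2(\pi_2\cdots\pi_n)^{-2}$.

The geometric mean of the two bounds is $\det D\gtrsim\sigma_1\det T/(\pi_2\cdots\pi_n)$. Substituting this into (11) proves (8).

*Proof of (b).* Write $p=n_i$, $j=n_{i+1}$ and $r=n_{i+2}$, so that $p^+=j$ and $j^+=r$. Let $e_l$ be the basis vector of index $l$, and consider
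$$X=[e_p\ \ e_j]^*\;T^{-1}\;[e_p\ \ \,TNT^{-1}e_r]=\begin{bmatrix}1/a_p&Y\\0&1/a_r\end{bmatrix},\qquad Y=(T^{-1})_{jr}.$$
By (5), the outer factors have norms at most $1$ and $\sqrt2$. The second largest singular value of $T^{-1}$ is $1/\sigma_2$, so the smaller singular value of $X$ is at most $\sqrt2/\sigma_2$. Hence
$$\sigma_2\le\sqrt2\,\|X^{-1}\|\lesssim a_p+a_r+a_pa_r|Y|.$$

Cramer's rule for the diagonal block of $T$ with indices $j,\dots,r$ gives $|Y|\lesssim(a_ja_{j+1}\cdots a_r)^{-1}$. The indices strictly between $j$ and $r$ lie on distinct chains other than the first. The product of their pivots therefore consists of distinct factors of $\omega$. It is at least $\omega/K$, since every $\epsilon_l\lesssim1$.

Thus $a_pa_r|Y|\lesssim\epsilon_p/\omega$. The claim follows from $a_p\lesssim\epsilon_p$, $a_r\lesssim\epsilon_{n_{i'}}$ and $\omega\lesssim1$. ∎

**Lemma 4.** *Under the hypotheses of Theorem 1, $\mathbb P[\|\Pi(H)\|>\tau]\lesssim\tau^{-\alpha_\lambda}(\log\tau)^{\nu_\lambda}$ for $\tau\ge2$.*

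*Proof.* It suffices to consider large $\tau$. Suppose that $h'_j>0$ and $g_j\ge\alpha_\lambda h'_j$ for all $j$, with equality for at most $\nu_\lambda+1$ indices. We claim that
$$\mathbb P\Big[\prod_j\epsilon_j^{-h'_j}>\tau\Big]\lesssim\tau^{-\alpha_\lambda}(\log\tau)^{\nu_\lambda}.\tag{12}$$

Apply Theorem 1 with $s_j=K2^{-v_j}$ for $v\in\mathbb Z_{\ge0}^n$. The left side of (12) is then at most a constant times the sum of $2^{-g\cdot v}$ over all $v$ with $h'\cdot v\ge\log_2\tau-K$. On the slab $l\le h'\cdot v<l+1$, each term is at most $2^{-\alpha_\lambda l}\,2^{-(g-\alpha_\lambda h')\cdot v}$.

Once the coordinates with $g_j>\alpha_\lambda h'_j$ are fixed, the others have at most $K(1+l)^{\nu_\lambda}$ possible values in the slab. The sum over the former coordinates is a convergent geometric series. Summing over $l$ proves (12).

Within level $i$, the ratio $g_j/h_j$ is smallest only at $j=n_i$, where it equals $\beta(\gamma i-n_i+1)/(2i-u)$. Hence $g_j\ge\alpha_\lambda h_j$, with equality exactly at those $n_i$ for which $i$ minimizes (3). If $\nu_\lambda=0$ or $k\le2$, the lemma follows from Lemma 3(a), the bound $\sigma_l\lesssim1$, and (12) with $h'=h$.

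It remains to treat $\nu_\lambda=1$ and $k\ge3$. Let $\mathcal I\subset\mathcal C$ be a pair of indices carrying the two smallest values of $\epsilon_j$ on $\mathcal C$. For each $j\in\mathcal C\setminus\mathcal I$, two elements of $\mathcal I\cup\{j\}$ have levels at least two apart. Lemma 3(b) then gives $\sigma_2\lesssim\epsilon_j/\omega$. For a fixed $\theta\in(0,1/k)$, it follows that
$$\sigma_2\cdots\sigma_n\lesssim\sigma_2^{(k-2)\theta}\lesssim\omega^{-(k-2)\theta}\prod_{j\in\mathcal C\setminus\mathcal I}\epsilon_j^{\theta}.$$
By Lemma 3(a), $\|\Pi\|\lesssim\prod_j\epsilon_j^{-h'_j}$, where
$$h'_j=\begin{cases}h_j,&j\in\mathcal I,\\ h_j-\theta,&j\in\mathcal C\setminus\mathcal I,\\ h_j+(k-2)\theta,&j\notin\mathcal C.\end{cases}$$
For small enough $\theta$, we have $g_j>\alpha_\lambda h'_j>0$ for all $j\notin\mathcal I$. Apply (12) to each of the $\binom k2$ possible pairs $\mathcal I$ and take a union bound. ∎

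### The lower bound for one eigenvalue

The lower bound comes from approximate eigenvectors that the sensors barely see, as in the Hautus test.

**Lemma 5.** *Let $\gamma\ge m$, and let $H\in\mathbb F^{\gamma\times n}$ have a density bounded below by a positive constant near zero. Then $\mathbb P[\|\Pi(H)\|>\tau]\gtrsim\tau^{-\alpha_\lambda}(\log\tau)^{\nu_\lambda}$ for $\tau\ge2$.*

*Proof.* By monotonicity, it suffices to consider large $\tau$. Let
$$\mathcal K=\{\mu\in\mathbb F:\ 0<|\mu|\le1,\ \operatorname{Re}(\mu\bar\lambda)\ge|\mu|/2\}.$$
For $\mu\in\mathcal K$, we have $|\lambda+\mu|^2\ge|\lambda|^2+|\mu|$, and so $1-|\lambda+\mu|^{-2}\gtrsim|\mu|^u$. Lemma 1, applied to $x_t=(\lambda+\mu)^t\xi$, gives
$$\|\Pi(H)\|\gtrsim\frac{|\mu|^u|\xi|^2}{|(N-\mu I)\xi|^2+|H\xi|^2}.\tag{13}$$
For $y=(y_2,\dots,y_m)\in\mathbb F^{m-1}$ and $y_1=1$, take
$$\xi=\sum_{b=1}^my_b\sum_{l=1}^{k_b}\mu^{l-1}e_{b,l}.$$
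Then $|\xi|\ge1$ and $(N-\mu I)\xi=-\sum_by_b\mu^{k_b}e_{b,k_b}$.

We now use $\mu$, $y$ and a vector $f\in\mathbb F^{\gamma-m}$ as coordinates for the column $He_{1,1}$. Let $H'$ denote the other columns of $H$, and set
$$He_{1,1}=(\mu\mathbf 1_{\{k=1\}},\,0_{m-1},\,f)-H(\xi-e_{1,1}).\tag{14}$$
The right side depends only on $(H',\mu,y,f)$, and it vanishes at $(\mu,y,f)=0$.

Choose a base point $H'_\circ$ as follows. For $b\ge2$, let $He_{b,1}$ be a small nonzero multiple of the $b$th coordinate vector of $\mathbb F^\gamma$. If $k\ge2$, let $He_{1,2}$ be such a multiple of the first coordinate vector. Let all other columns be zero.

At $(H'_\circ,0)$, the derivative of (14) in $(\mu,y,f)$ is diagonal and invertible. So $(H',\mu,y,f)\mapsto H$ is a diffeomorphism on a fixed product neighborhood of that point. After shrinking the neighborhood, both the Jacobian and the density of $H$ are bounded below there. Consequently, any measurable set $\mathcal R$ of parameters $(\mu,y,f)$ in a fixed small ball yields an event of probability at least $\operatorname{vol}(\mathcal R)/K$.

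For small $r>0$ and real $\theta\in[1,k]$, define $\mathcal R(r,\theta)$ by
$$\mu\in\mathcal K,\quad r/2<|\mu|\le r,\quad|y_b|\le\kappa\,r^{\max(\theta-k_b,0)}\ \ (b\ge2),\quad|f|\le r^\theta.$$
The fixed constant $\kappa>0$ is chosen to keep this set inside the small ball. On this set, $|(N-\mu I)\xi|\lesssim r^\theta$. Also $|H\xi|\le2r^\theta$ by (14), because $k=1$ forces $\theta=1$. Thus (13) gives $\|\Pi(H)\|\gtrsim r^{-(2\theta-u)}$. Uniformly in $\theta$,
$$\operatorname{vol}\mathcal R(r,\theta)\asymp r^{\psi(\theta)},\qquad\psi(\theta)=\beta\Big(\gamma\theta-\sum_b\min(k_b,\theta)+1\Big).$$

Link $r$ and $\theta$ by $r^{-(2\theta-u)}=K\tau$, with $K$ large enough to force $\|\Pi(H)\|>\tau$. If $\theta$ is a minimizer in (3), the volume has order $\tau^{-\alpha_\lambda}$. This settles the case $\nu_\lambda=0$.

Suppose that $i<i'$ are both minimizers. Since $\psi$ is convex, $\psi(\theta)\le\alpha_\lambda(2\theta-u)$ on $[i,i']$. The number of integer powers of two $r$ whose linked $\theta$ lies in $[i,i']$ has order $\log\tau$. Their parameter sets are disjoint because of the constraint on $|\mu|$, and each has volume at least $\tau^{-\alpha_\lambda}/K$. Their union gives the factor $\log\tau$. ∎

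### Proof of Theorem 2

The real-linear map $C\mapsto CV$ is onto $\mathbb F^{\gamma\times n}$. For nonreal $\lambda$, this holds because the columns of $V$ and $\bar V$ are jointly independent. Under Assumption 1(b), the density of $H=CV$ is therefore bounded below near zero. Lemmas 2 and 5 give the lower bound for each $\lambda$. The lower bound for $\|P_\gamma\|$ follows from $\|E_\lambda P_\gamma E_\lambda^*\|\lesssim\|P_\gamma\|$.

For the upper bounds, replace each sensor $c$ by $\tilde c=2^{-j}c$, where $j\ge0$ is the least integer with $|c|\le2^j$. By Lemma 1, this can only increase the covariance. The vector $\tilde c$ lies in the unit ball. By Assumption 1(a), its density is at most
$$K+K\sum_{j\ge1}2^{jd}\,2^{-(j-1)(d+1)}<\infty.$$
Hence $\tilde CV$ has a bounded density with bounded support. Lemmas 2 and 4 give the upper bound for each $\lambda$. The upper bound for $\|P_\gamma\|$ follows from (7) and a union bound. ∎

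### Proof of Theorem 3

The quantity $M'_\eta$ is a U-statistic with a nonnegative kernel of mean $\mathbb E\|P_\gamma\|^q$. A U-statistic of i.i.d. variables with an integrable kernel converges almost surely to its mean [12, Ch. 5]. If the mean is infinite, truncating the kernel shows that $M'_\eta\to\infty$. Part 1 now follows from Corollary 2.

For part 2, write $a=\alpha(1)$, and first let $q<\gamma a$. By (4) and part 1, the selections without repetition contribute $\mathbb E\|P_\gamma\|^q$ to the limit of $M_\eta$.

For $1\le j<\gamma$, let $X_j$ be the contribution of the selections with exactly $j$ distinct entries. There are at most $K\eta^j$ of them. By Lemma 1, deleting repetitions can only increase the covariance. Choose $\theta$ with
$$j/\gamma<\theta<\min\{1,\,ja/q\}.$$
Then $q\theta<\alpha(j)$ by (4). Subadditivity of $x\mapsto x^\theta$ and Corollary 2 give
$$\mathbb E[X_j^\theta]\lesssim\eta^{\,j-\gamma\theta}\,\mathbb E\|P_j\|^{q\theta}\longrightarrow0.$$
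Hence $M_\eta\to\mathbb E\|P_\gamma\|^q$ in probability.

Now let $q\ge\gamma a$, and let $c_1,\dots,c_\eta$ be the pool. For $\mathcal S=(i,\dots,i)$, Lemma 1 gives $P_{\mathcal S}\succeq P(c_i^T)/\gamma$. Therefore
$$M_\eta\ge\gamma^{-q}\eta^{-\gamma}\max_{i\in[\eta]}\|P(c_i^T)\|^q.$$
The candidates are independent. Theorem 2 for one sensor thus shows that, for every $L\ge1$ and all large $\eta$,
$$\mathbb P[M_\eta>L]\ge1-\exp\big(-K^{-1}L^{-a/q}\,\eta^{\,1-\gamma a/q}\big).$$
If $q>\gamma a$, the right side tends to one, so $M_\eta\to\infty$ in probability. If $q=\gamma a$, it is a positive constant for each $L$, which rules out convergence to a finite constant. ∎
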